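# Understanding the Limits of Adversarial Regularization: An Exact Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout (2020) argues that a Wasserstein discriminator accelerates supervised learning because its gradient does not vanish near the optimum. We determine how far this holds for an optimally trained discriminator. In a linear model near the optimum, training can converge only if pairing each output with its own label is already an optimal transport plan. Otherwise the non-vanishing gradient acts as friction. For scalar regression from random initialization, we prove that gradient descent stalls at an error proportional to the adversarial weight, however small that weight is. For small initializations we compute the constant exactly. The lower bound covers the gradient penalty objective, and also two layer ReLU networks, on problems that sole supervision solves at a geometric rate.

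## 1 Introduction

Adversarial regularization adds the score of a discriminator, with weight $\lambda$, to a supervised loss. Rout (2020) attributes its success to the adversarial gradient keeping a norm $\zeta>0$ while the supervised gradient vanishes. The proposed iteration complexity is $\mathcal O(1/(\epsilon^2+\epsilon\zeta))$ in place of $\mathcal O(1/\epsilon^2)$. This gains more than a constant factor only when $\epsilon\ll\zeta$.

The derivation treats the two gradients as parallel. However, the discriminator sees only the set of outputs and the set of labels, so it may pull an output towards the label of another input. We compute the gradient of the optimal discriminator and follow the resulting dynamics.

Our main result is an exact error floor. Take orthonormal inputs, bounded scalar labels $Y$ with any density, and symmetric random initial outputs $\xi$ that are smaller in magnitude than the labels. For large samples and small $\lambda$, the mean absolute training error of the best iterate is

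$$(1+o(1))\,\lambda\;\mathbb E|\xi|\;\mathbb E\frac1{|Y|}.$$

This is Theorem 2, which also gives a floor of order $\lambda$ for ReLU networks with Gaussian initialization. It implies a sharp threshold: every accuracy $\epsilon>\zeta$ is reached, whereas for $\epsilon<\zeta$ the worst-case iteration complexity is infinite.

Three further results complete the picture. Theorem 1 characterizes when acceleration does occur. Theorem 3 gives an example that defeats every step size schedule below the inverse smoothness. Theorem 4 proves stalling for all well-conditioned networks, in any output dimension.

## 2 Related Works

**Adversarial Regularization.** The closest result is the upper bound of Rout (2021) for wide ReLU networks. There the error decays up to an additive term proportional to the discriminator's Lipschitz bound. We show that such a term is necessary, and we know of no earlier lower bound of this kind. Cao et al. (2026) explain success and stagnation in physics-informed networks through gradient alignment, with a discriminator that sees residuals. The tradeoff of Blau and Michaeli (2018) concerns labels that cannot be predicted exactly. In our setting, a single parameter makes both losses zero.

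**Wasserstein Discriminators.** The optimal discriminator's gradient points along transport rays (Gulrajani et al. 2017). Motion along these rays preserves optimality (Milne, Bilocq and Nachman 2021), an idea used in Theorem 1(b). Milne and Nachman (2022) relate the gradient penalty to congested transport, and equation (1) below is a one-dimensional counterpart of their formula.

**Non-Convergence.** Mescheder, Geiger and Nowozin (2018) exhibit oscillating GAN dynamics. Our mechanism is different, since it persists for gradient flow with an exact discriminator. It resembles the dry friction created by rapidly oscillating energies (Abeyaratne, Chu and James 1996; Mielke 2012).

## 3 Preliminaries

**Notations.** There are $n$ pairs $(x_i,y_i)$ with $y_i\in\mathbb R^d$. The outputs are $z_i=f(\theta;x_i)$, the residuals are $r_i=z_i-y_i$, and $J$ is the Jacobian of $z=(z_i)$ in $\theta$. Put

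$$l=\frac1{2n}\sum_i\|r_i\|^2,\qquad \mathcal E=\frac1n\sum_i\|r_i\|,\qquad W=\min_\pi\frac1n\sum_i\|z_i-y_{\pi(i)}\|,$$

where $\pi$ ranges over permutations. Then $l\ge\mathcal E^2/2$ and $W\le\mathcal E$. The difference $\mathcal E-W$ is the Monge gap of Uscidda and Cuturi (2023). The *linear generator* is $f(\theta;x)=\theta x$ with orthonormal inputs, for which $JJ^\top=I$.

**Problem Setup.** The generator descends $l-\frac\lambda n\sum_i g(z_i)$, and the discriminator $g$ is optimal at every instant. Rout (2020) takes $\lambda=1$. Write $a_i=\nabla g(z_i)$.

**Definition 1.** (Lipschitz discriminator) *For some optimal matching $\pi$, each $a_i$ is the unit vector from $z_i$ towards $y_{\pi(i)}$. If these two points coincide, $a_i$ is any vector of norm at most one.*

This is the gradient supplied by an optimal 1-Lipschitz $g$. For gradient descent with $d=1$ we match outputs to labels by rank, breaking ties arbitrarily.

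For $d=1$ the gradient penalty problem can also be solved exactly. Let $F$ and $G$ be the empirical distribution functions of the outputs and labels, and let $\Delta=F-G$. Let $q$ be the density of a uniform point on the segment between an independently drawn output and label, discarding segments of length zero. After integration by parts, the discriminator maximizes $\int[g'\Delta-\lambda_{GP}(|g'|-1)^2q]$. Wherever $\Delta\ne0$, pointwise maximization gives

$$g'=\operatorname{sgn}(\Delta)\Big(1+\frac{|\Delta|}{2\lambda_{GP}\,q}\Big).\tag{1}$$

Between an output and the label of equal rank, $\Delta$ is nonzero and its sign points towards that label.

**Definition 2.** (Penalized discriminator) *Here $a_i$ is the slope (1) on the side of $z_i$ facing the label of equal rank. If the two coincide, $a_i$ is any number in $[-1,1]$.*

## 4 Theoretical Analysis

### 4.1 Warm-Up: A Monotone Quantity in the Near Optimal Region

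We start with the Lipschitz discriminator and gradient flow. After rescaling time by $n$, a *solution* is a locally absolutely continuous curve satisfying, for almost every $t$,

$$\dot\theta=J^\top(-r+\lambda a).\tag{2}$$

See Rossi and Savaré (2006) for the existence theory of such flows. Our lower bounds hold for every solution.

**Lemma 1.** *Let $z(t)$ be locally absolutely continuous. For almost every $t$, each output that equals some label has $\dot z_i=0$, and $n\dot W=-\sum_i\langle a_i,\dot z_i\rangle$ for every $a$ allowed by Definition 1.*

*Proof.* The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applied to each $\|z_i-y_j\|$, this gives the first claim. Applied to the difference between $W$ and the cost of a fixed matching, it shows that $\dot W$ is the derivative of the cost of any currently optimal matching. This gives the second claim. $\square$

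**Theorem 1.** *Take the linear generator, and suppose $\rho:=\max_i\|r_i(0)\|\le\lambda$.*

*(a) Along every solution, $\mathcal E-W$ is nondecreasing. In particular, $\mathcal E(t)\ge\mathcal E(0)-W(0)$ for all $t$.*

*(b) If $\mathcal E(0)=W(0)$, some solution reaches zero error at time $\log(1+\rho/\lambda)$, and no discriminator with $\|a_i\|\le1$ is faster. This solution is unique if every initially optimal matching assigns the value $y_i$ to $z_i$.*

*Proof.* We have $\dot z_i=-r_i+\lambda a_i$, so

$$-\|r_i\|-\lambda\le\tfrac{d}{dt}\|r_i\|\le-\|r_i\|+\lambda.\tag{3}$$

Hence $\|r_i\|\le\lambda$ at all times. By Lemma 1, at almost every time a moving output is not at a label. For such an output, $a_i$ and $e_i=-r_i/\|r_i\|$ are unit vectors. Summing over the moving outputs,

$$n\frac d{dt}(\mathcal E-W)=\sum\big\langle a_i-e_i,\ \|r_i\|e_i+\lambda a_i\big\rangle=\sum(\lambda-\|r_i\|)\big(1-\langle a_i,e_i\rangle\big)\ge0.$$

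This proves (a).

For (b), move each output straight to its label with $\|r_i(t)\|=\big((\|r_i(0)\|+\lambda)e^{-t}-\lambda\big)_+$. By the triangle inequality, the cost of the true pairing falls at least as fast as that of any other. It therefore stays optimal, and the curve solves (2). The left side of (3) excludes an earlier arrival.

Under the last hypothesis, the curve stays in the open set where the true assignment of values is the only optimal one. There, (2) is the subgradient flow of the convex function $n(l+\lambda\mathcal E)$, which is unique. $\square$

Part (b) applies to one-hot labels once every output is close to its own class. This is consistent with the classification experiments of Rout (2020). Regression behaves differently. If labels and initial outputs are independent and uniform on $[0,1]$, and $\lambda=1$, then $\mathcal E(0)\to1/3$ and $W(0)\to0$ as $n\to\infty$. The error then stays above $1/3-o(1)$ forever, while sole supervision gives $e^{-t}\mathcal E(0)$.

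### 4.2 Main Results: Error Floor from Random Initialization

We now study full-batch gradient descent started far from the optimum.

**Assumption 1.** *The inputs are orthonormal and $d=1$. The labels are independent copies of a variable $Y$ with density $p$ and $|Y|\le R$. The learning rate $\eta>0$ is arbitrary but independent of $n$.*

**Assumption 2.** *The initialization is independent of the labels, and one of the following holds.*

*(i) The generator is linear, and its initial outputs are independent copies of a symmetric integrable variable $\xi$. The discriminator is Lipschitz, or it is penalized with any fixed $\lambda_{GP}>0$. In the penalized case, $|\xi|\le R$.*

*(ii) The generator is $\sqrt{2/m}\sum_{j=1}^m(-1)^j[u_j^\top x]_+$ with even width $m\ge n$. The weights $u_j$ are trained from independent $\mathcal N(0,\sigma^2I)$ values, with the ReLU derivative at zero set to zero. The discriminator is Lipschitz. In this case $\xi\sim\mathcal N(0,(1-1/\pi)\sigma^2)$.*

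Define

$$\beta(y)=\frac{\mathbb E|\xi|}{|y|},\qquad\chi(y)=\mathbb E\Big(\frac{|\xi|}{|y|}-1\Big)_+.$$

**Theorem 2.** *Under Assumptions 1 and 2, almost surely,*

$$\liminf_{\lambda\to0}\,\liminf_{n\to\infty}\,\inf_{k\ge0}\frac{\mathcal E_k}\lambda\ \ge\ \mathbb E\big(\beta(Y)-2\chi(Y)\big)_+,$$

$$\limsup_{\lambda\to0}\,\limsup_{n\to\infty}\,\limsup_{k\to\infty}\frac{\mathcal E_k}\lambda\ \le\ \mathbb E\,\beta(Y).$$

*If $|\xi|\le|Y|$ almost surely, both bounds equal $\mathbb E|\xi|\,\mathbb E|Y|^{-1}$. With $\lambda=0$ and $n$ large, $\mathcal E_k\to0$ geometrically.*

*Proof.* Refer to Appendix A.2.

Since $(t-1)_+\le t^2/4$, we have $\chi(y)\le\mathbb E\xi^2/(4y^2)$. For Gaussian $\xi$, the lower bound is therefore positive as soon as $|Y|$ exceeds the standard deviation of $\xi$ with positive probability.

The constant has a simple explanation. An output with label $y>0$ is first pushed to the right, and its residual is about $s(\xi-y)+\lambda$, where $s$ decays geometrically. The two distributions match near $y$ when $s=\lambda/y$. The remaining residual $\lambda\xi/y$ is then frozen.

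The next two lemmas make the freezing precise. For both generators, gradient descent takes the form

$$z_i^{k+1}=z_i^k+h_i^k\,(y_i-z_i^k+\lambda a_i^k).\tag{4}$$

For the linear generator, $h_i^k=h:=\eta/n$.

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $A\ge1$ such that, for small $\lambda$ and large $n$, the following hold at every iteration.*

- *(D1) $|a_i|\le A$.*
- *(D2) If $z_i$ differs from the label of equal rank, then $a_i$ points towards that label and $|a_i|\ge1$.*
- *(D3) $|a_i|\le1+A\|\Delta\|_\infty/\min\{G(z_i-),1-G(z_i)\}$ whenever the denominator is positive.*

*Proof.* Refer to Appendix A.1.

Now count the outputs that a point $w$ separates from their labels:

$$P_k(w)=\tfrac1n\#\{i:y_i\le w<z_i^k\},\qquad N_k(w)=\tfrac1n\#\{i:z_i^k\le w<y_i\}.$$

Then $\Delta_k=N_k-P_k$ and $\mathcal E_k=\int(P_k+N_k)\,dw$. An output *crosses* $w$ when it moves between $(-\infty,w]$ and $(w,\infty)$.

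**Lemma 3.** *Let (4) hold with positive steps and (D2). Suppose no label lies in $[w-\ell,w+\ell]$, and every step that crosses $w$ from iteration $k_1$ on has length at most $\ell$. Let $Q$ be the fraction of indices that are counted in $P_{k_1}(w)+N_{k_1}(w)$ and satisfy $|y_i-w|>\lambda-\ell$. Then, at $w$ and for all $k\ge k_1$,*

$$\min(P_{k_1},N_{k_1})-Q\ \le\ P_k,\,N_k\ \le\ \max(P_{k_1},N_{k_1}).$$

*Proof.* An output about to cross is not at a label, and no label lies between it and $w$. Call the crossing *assisted* if it has the direction of $a_i$, and *opposed* otherwise.

By (D2), an assisted crossing to the right is made by a rank $j$ with $z_{(j)}\le w<y_{(j)}$. There are exactly $n(N-P)_+$ such ranks, and the symmetric statement holds to the left. Within an iteration, perform the assisted crossings first, one at a time. Each of them then lowers $|N-P|$ by $1/n$.

A crossing away from the output's own label goes against the supervised term, so it is assisted. This leaves three cases.

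1. An assisted crossing away from the label raises $\min(P,N)$ by $1/n$ and keeps the maximum.
2. An assisted crossing towards the label lowers the maximum and keeps the minimum.
3. An opposed crossing towards the label lowers the minimum by at most $1/n$ and does not raise the maximum.

The upper bound follows. A crossing of type 3 needs $|y_i-z_i^k|>\lambda$, hence $|y_i-w|>\lambda-\ell$. It is therefore either the first crossing of an index counted in $Q$, or the previous crossing of that index was of type 1. The lower bound follows. $\square$

### 4.3 Main Results: Iteration Complexity

Take the linear generator and the Lipschitz discriminator with $d=1$, choosing $|a_i|=1$ in ties. The adversarial gradient then has norm $\zeta=\lambda/\sqrt n$ at every iteration.

**Corollary 1.** *For $0<h\le1$, every instance satisfies $\|\nabla l(\theta_k)\|\le(1-h)^k\|\nabla l(\theta_0)\|+\zeta$. Conversely, for each $c<1$ there are laws of $Y$ and $\xi$ with the following property. For every fixed $\eta$, almost surely, for all small $\lambda$ and then all large $n$,*

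$$\|\nabla l(\theta_k)\|>c\,\zeta\quad\text{for all }k.$$

*Proof.* We have $\|\nabla l\|=\|r\|/n\ge\mathcal E/\sqrt n$. Unrolling (4) gives the first claim. For the second, let $\xi=\pm1$ and let $Y$ be uniform on $[1,1+\gamma]$. The constant in Theorem 2 is $\gamma^{-1}\log(1+\gamma)$, which tends to $1$ as $\gamma\to0$. $\square$

Dividing labels and outputs by $\lambda$ turns this example into one with adversarial weight $1$. Thus no finite complexity bound for $\epsilon<\zeta$ follows from a non-vanishing, optimal discriminator alone.

Theorem 2 keeps $\eta$ fixed. The next example allows all learning rates below the inverse smoothness of $l$, which is $n$, even if they are chosen with full knowledge of the instance.

**Theorem 3.** *In the same setting, let $\lambda=1$, $y_i\in\{-1,1\}$ and $|z_i^0|<1$. For any steps $h_k\in(0,1)$ and every $k$,*

$$\mathcal E_k\ge P_k(0)+N_k(0)\ge2\min\{P_0(0),N_0(0)\}.$$

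*For fair random labels and independent initial outputs uniform on $(-1,1)$, the right side tends to $1/2$ almost surely.*

*Proof.* Refer to Appendix A.3.

Here the training accuracy never rises noticeably above chance.

### 4.4 Main Results: Sub-Optimality Gap for Networks

We return to gradient flow with the Lipschitz discriminator, in any output dimension.

**Assumption 3.** *The generator is continuously differentiable in $\theta$. Along the trajectory, $J$ has full row rank and condition number at most $\kappa$.*

For example, let $f=V\phi(Ux)$ with $U$ trained and $\phi$ a $C^1$ activation with slope in $[c,1]$. If $V$ has full row rank and the input matrix $X$ has full column rank, one may take $\kappa=\operatorname{cond}(V)\operatorname{cond}(X)/c$.

**Theorem 4.** *Let Assumption 3 hold, and let $\rho\le\lambda/(4\kappa)$.*

*(a) If $\max_i\|r_i(0)\|\le\rho$, every solution of (2) satisfies $\mathcal E(t)\ge\mathcal E(0)-2\kappa W(0)$ for all $t$.*

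*(b) If instead $\dot\theta=J^\top(c+\lambda a)$ with arbitrary $\|c_i(t)\|\le\rho$, then $\frac1n\sum_i\int_0^\infty\|\dot z_i\|\,dt\le2\kappa W(0)$.*

*Proof.* Refer to Appendix A.4.

In (b), the term $c$ may contain the gradient of any supervised loss and any error in the discriminator's gradient, provided their sum is small.

**Corollary 2.** *In (a), fix $\kappa$ and $\rho$. Let the labels be independent with a density $p$ on $\mathbb R^d$ and a finite mean. Let $r_i(0)=\rho\xi_i$, where the $\xi_i$ are i.i.d., centered, independent of the labels and in the unit ball. Then, almost surely,*

$$\liminf_{n\to\infty}\inf_{t\ge0}\mathcal E(t)\ge\rho\big(\mathbb E\|\xi\|-2\kappa\,\omega(\rho)\big),\qquad\omega(\rho)=\sup_{\|v\|\le\rho}\|p(\cdot-v)-p\|_{L^1}.$$

*Proof.* Refer to Appendix A.5.

Since $\omega(\rho)\to0$ as $\rho\to0$, training removes a vanishing fraction of a small random error.

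## 5 Discussion

An optimal discriminator quickly removes the error that is visible in the distribution of the outputs. In the settings above, the same non-vanishing gradient locks in the rest.

These results concern unconditional discriminators that are optimal, or nearly so, on the whole training set. Practical discriminators can be far from optimal (Stanczuk et al. 2021), and momentum or minibatch noise may release trapped outputs. We prove nothing about those effects. Two questions remain open: (i) What is the floor from random initialization for vector labels or correlated inputs? (ii) How does Theorem 2 change when the learning rate grows with $n$?

## 6 Broader Impact

This study is theoretical. It cautions that outputs with a realistic distribution can retain errors that further training does not remove.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 2

For the Lipschitz discriminator, take $A=1$. For the penalized one, take $A=1+3R/(2\lambda_{GP})$, $\lambda\le R/A$ and $h\le1$. Property (D2) follows from (1).

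Suppose all outputs lie in $[-2R,2R]$, as they do initially. Every interpolation segment then has length at most $3R$. A point that is neither an output nor a label is covered with probability $F(1-G)+G(1-F)$. Hence

$$3R\,q\ge\max\{|\Delta|,\ \min(G,1-G)\}.$$

With (1), this gives (D1) and (D3). The next output is a convex combination of $z_i$ and $y_i+\lambda a_i$, so it again lies in $[-2R,2R]$. $\square$

### A.2 Proof of Theorem 2

Write $\xi_i=z_i^0$.

**Step 1: Three almost sure properties.**

- (H1) The empirical law of $(y_i,\xi_i)$ converges to the law of $(Y,\xi)$, uniformly over intersections of at most four half-planes.
- (H2) For each $C>0$ and each open interval, for large $n$ the interval contains a point farther than $C/n$ from every label.
- (H3) Equation (4) holds with $\sup_{i,k}|h_i^k/h-1|\to0$ as $n\to\infty$, for every $\lambda\in[0,1]$.

Property (H1) follows from the Vapnik–Chervonenkis inequality and Borel–Cantelli. In case (ii), we also use that the distribution function of $\xi_i$ converges uniformly to that of $\xi$, by the central limit theorem.

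For (H2), let $V_n$ be the length of the set of such points in a bounded interval $I$. Lebesgue differentiation and Fatou's lemma give $\liminf\mathbb EV_n\ge\int_Ie^{-2Cp}>0$. Changing one label changes $V_n$ by at most $2C/n$. McDiarmid's inequality and Borel–Cantelli give $V_n>0$ eventually. It suffices to treat countably many $I$ and $C$.

Property (H3) needs proof only in case (ii), where we use the stability of activations, as in Du et al. (2019). For input $i$, let $S_i$ and $T_i$ be the units whose initial preactivations lie in $(m^{-1/4},\infty)$ and $(0,m^{-1/4}]$, respectively. By Hoeffding's inequality and Gaussian concentration, almost surely and uniformly in $i$,

$$|S_i|/m\to1/2,\qquad|T_i|/m\to0,\qquad|\xi_i|\le\log n\ \text{ eventually}.$$

Put $t_i^k=h\sum_{k'<k}(y_i-z_i^{k'}+\lambda a_i^{k'})$. By orthonormality, the preactivation of a unit $j$ that has stayed active has moved by $\sqrt{2/m}\,(-1)^jt_i^k$. An inactive preactivation never moves.

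As long as $|t_i^k|\le m^{1/4}/2$, the units in $S_i$ stay active. Each changes $z_i$ by $\frac2m(t_i^{k+1}-t_i^k)$, and each unit in $T_i$ changes it by a fraction in $[0,1]$ of that amount. So (H3) holds during this period, and (4) gives $|z_i^k|\le\log n$ for large $n$.

The total contribution of a unit in $T_i$ to $z_i^k-\xi_i$ is at most $\frac2m\max_{k'\le k}|t_i^{k'}|$ in absolute value. Whenever $|t_i^k|$ sets a record, we thus have $|t_i^k|\le2|z_i^k-\xi_i|\le4\log n$. The increments of $t_i^k$ are at most $1$, so for large $n$ the period never ends. This proves (H3), and also the claim for $\lambda=0$.

The rest of the proof is deterministic. The symbol $o(1)$ refers to $n\to\infty$ followed by $\lambda\to0$, uniformly over the stated ranges of $i,k,w$. Inequalities are asserted for small $\lambda$ and then large $n$.

**Step 2: Localization.** Let $s_k=(1-h)^k$ and $s_{i,k}=\prod_{j<k}(1-h_i^j)$. Unrolling (4),

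$$r_i^k=s_{i,k}(\xi_i-y_i)+\lambda\sum_{j<k}\Big(\frac{s_{i,k}}{s_{i,j+1}}-\frac{s_{i,k}}{s_{i,j}}\Big)a_i^j.\tag{5}$$

The weights in the sum are nonnegative and telescope. By (H3), $s_{i,k}=(1+o(1))s_k$ while $s_k$ is at least a fixed multiple of $\lambda$.

Let $K_*=(A+2)/\mathbb E|\xi-Y|$, and let $k_*$ be the first $k$ with $s_k\le K_*\lambda$. By (5) and (H1),

$$\mathcal E_k\ge\lambda\qquad(k<k_*).\tag{6}$$

Fix $x>0$ at which the distribution function of $Y$ has derivative $p=p(x)>0$. Abbreviate $\beta=\beta(x)$ and $\chi=\chi(x)$. Fix $\delta\in(0,1/3)$, and set $K=\max\{K_*,4(A+1)/(\delta x)\}$. Let $k_0$ and $k_1$ be the first iterations with

$$s_{k_0}\le K\lambda,\qquad s_{k_1}\le(1+\delta)\lambda/x.$$

Then $k_0\le\min(k_*,k_1)$. By (5),

$$|r_i^k|\le\lambda\,b(\xi_i)\quad(k\ge k_0),\qquad b(t):=2K(|t|+R)+A.\tag{7}$$

Choose $C_x$ with $\Pr(|Y-x|\le t)\le C_xt$ for all $t>0$. Choose $L$ so large that

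$$\Pr(|\xi|>L)\le\tfrac12,\qquad\mathbb E[|\xi|;|\xi|>L]\le\delta x,\qquad4C_x\,\mathbb E[b(\xi);|\xi|>L]<\tfrac{\delta p}{10}.$$

Put $B=b(L)$. Call $i$ *light* if $|\xi_i|\le L$, and *heavy* otherwise. Write $\mathbb E'$ for expectation restricted to $|\xi|\le L$. We use two counting facts.

- (C1) Let $k\ge k_0$ and $|w-x|\le3B\lambda$. If $w$ lies between $y_i$ and $z_i^k$ for a heavy $i$, then $|y_i-x|\le4\lambda b(\xi_i)$ by (7). By (H1), such indices form a fraction at most $\delta p\lambda/10$.
- (C2) Let $\alpha,\gamma,w-x=\mathcal O(\lambda)$. The light indices with $y_i\le w<y_i+\alpha\xi_i+\gamma$ form a fraction $p\,\mathbb E'(\alpha\xi+\gamma)_++o(\lambda)$. With the inequalities reversed, the negative part replaces the positive part. This follows from (H1) and differentiability at $x$, whether or not the inequalities are strict.

**Step 3: The discriminator pushes right until $k_1$.** By (7), (H1) and the uniform continuity of the distribution function of $Y$,

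$$\|\Delta_k\|_\infty\le\sup_w\tfrac1n\#\{i:|y_i-w|\le\lambda b(\xi_i)\}=o(1)\qquad(k\ge k_0).$$

Also $0<\Pr(Y\le x)<1$. So (D3) gives $|a_i^k|\le1+o(1)$ for $k\ge k_0$ and all light $i$ with $|y_i-x|\le4B\lambda$.

Let $k_0\le k\le k_1$. In (5), the weights with $j<k_0$ sum to at most $s_k/(K\lambda)+o(1)$. The others sum to $1-s_k/(K\lambda)+o(1)$. For the same indices $i$ we get

$$r_i^k\le s_k(\xi_i-x)+\lambda+As_k/K+o(\lambda)\le s_k\xi_i-\delta\lambda/3,\tag{8}$$

because $s_k(x-A/K)\ge(1+\delta)(1-\delta/4)\lambda-o(\lambda)$.

Now let $|w-x|\le3B\lambda$. In the following counts, only light indices with $|y_i-w|\le B\lambda$ matter, so (8) applies to them. By (C1) and (C2),

$$\begin{aligned}F_k(w-)-G(w)&=\tfrac1n\#\{z_i^k<w<y_i\}-\tfrac1n\#\{y_i\le w\le z_i^k\}\\&\ge p\,\mathbb E'(\delta\lambda/3-s_k\xi)-\delta p\lambda/10-o(\lambda).\end{aligned}$$

By symmetry of $\xi$, the first term is at least $\delta p\lambda/6$, so the whole expression is positive. An output at $w$ therefore has rank above $nG(w)$. The label of equal rank lies to its right, and (D2) gives $a_i^k\ge1$.

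Thus $a_i^k=1+o(1)$ for all light $i$ with $|y_i-x|\le2B\lambda$. For these indices, (5) yields

$$|r_i^k-s_k(\xi_i-x)-\lambda|\le(A+1)s_k/K+o(\lambda)\le\delta xs_k/3\qquad(k_0\le k\le k_1).\tag{9}$$

**Step 4: The counts up to $k_1$.** By symmetry, $\mathbb E'|s\xi+c|\ge s\,\mathbb E'|\xi|$ for all $c$ and all $s\ge0$. Hence (9) and (C2) give $P_k(x)+N_k(x)\ge ps_k(\mathbb E|\xi|-2\delta x)$. The left side is nonnegative and $s_k\ge\lambda/x$, so

$$P_k(x)+N_k(x)\ge\lambda p(\beta-2\delta)\qquad(k_0\le k\le k_1).\tag{10}$$

At $k=k_1$, inequality (9) implies $|r_i^{k_1}-(1+\delta)\lambda\xi_i/x|\le2\delta\lambda$. For $|w-x|\le\delta\lambda$, facts (C1) and (C2) then give

$$P_{k_1}(w),\ N_{k_1}(w)=\lambda p\big(\beta/2+\mathcal O(\delta)\big).\tag{11}$$

Here and below, constants in $\mathcal O(\delta)$ depend only on $\beta$.

Consider the indices counted in (11) that satisfy $|y_i-w|>(1-\delta)\lambda$. Apply (C1), and apply (C2) at the points $w\pm(1-\delta)\lambda$. Their fraction is at most

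$$\lambda p\,\mathbb E\big((1+\delta)|\xi|/x-1+3\delta\big)_++\delta p\lambda/10+o(\lambda)\le\lambda p\big(\chi+\mathcal O(\delta)\big).\tag{12}$$

**Step 5: Freezing after $k_1$.** Suppose a step of length $u$ crosses such a point $w$. Then $|z_i^k-w|\le u$, so (4) gives $u\le2h(2R+2+u)$. Hence $u\le\ell:=8(R+1)\eta/n$, and $\ell<\delta\lambda$ for large $n$.

By (H2), there are points $w_-\in(x-\delta\lambda,x)$ and $w_+\in(x,x+\delta\lambda)$ farther than $\ell$ from every label. Lemma 3, with (11) and (12), gives for all $k\ge k_1$

$$\lambda p\big(\beta/2-\chi-\mathcal O(\delta)\big)\le P_k(w_\pm),\,N_k(w_\pm)\le\lambda p\big(\beta/2+\mathcal O(\delta)\big).$$

Let $\mu=G(w_+)-G(w_-)=\lambda p\,\mathcal O(\delta)$. Directly from the definitions,

$$N_k(w_-)-\mu\le N_k(x)\le N_k(w_+)+\mu,\qquad P_k(w_+)-\mu\le P_k(x)\le P_k(w_-)+\mu.$$

So the same bounds hold at $x$. Combining them with (10) and letting $\delta\to0$,

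$$\liminf_{\lambda}\liminf_n\inf_{k\ge k_*}\frac{(P_k+N_k)(x)}\lambda\ge p\,(\beta-2\chi)_+,\tag{13}$$

$$\limsup_\lambda\limsup_n\limsup_k\frac{(P_k+N_k)(x)}\lambda\le p\,\beta.\tag{14}$$

**Step 6: Integration.** Integrate (13) over $x>0$ using Fatou's lemma, and treat the negative half-line by reflection. This proves the lower bound for $k\ge k_*$. For $k<k_*$ use (6), noting that

$$\beta(y)-2\chi(y)=\mathbb E\min\{|\xi/y|,\,2-|\xi/y|\}\le1.$$

For the upper bound, fix $n$ and $\lambda$. By (5), all $|r_i^k|\le(A+1)\lambda$ for large $k$. The integrands are then bounded by $1$ and supported in a fixed interval, so the reverse Fatou lemma applies in $k$ and in $n$. The resulting integrand, divided by $\lambda$, is at most

$$\lambda^{-1}\Pr\big(|Y-x|\le(A+1)\lambda\big).$$

As $\lambda\to0$, this majorant tends to $2(A+1)p(x)$ almost everywhere and in $L^1$. The reverse Fatou lemma therefore applies in $\lambda$ as well, and points with $p(x)=0$ contribute nothing. Now (14) gives the upper bound. $\square$

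### A.3 Proof of Theorem 3

The update is $z^+=(1-h_k)z+h_k(y+a)$ with $|a|\le1$. The quantity $y+a$ is zero or has the sign of $y$. Hence an output on the same side of $0$ as its label stays there, and an output on the wrong side stays in $(-1,1)$ until it crosses.

Suppose an output on the wrong side is matched to the value $-y$. Then $a=-y$ and $z^+=(1-h_k)z$, so it does not cross. Every crossing is therefore made towards the output's own label, by an output whose matched label also lies across $0$. By the rank count in Lemma 3, each crossing is of type 2. So $\min\{P_k(0),N_k(0)\}$ is constant.

Each output on the wrong side has $|r_i|\ge1$, which gives the bound on $\mathcal E_k$. The last claim is the law of large numbers. $\square$

### A.4 Proof of Theorem 4

Put $v=c+\lambda a$, with $c=-r$ in (a). Then $\dot z=JJ^\top v$. We have $\|J^\top v\|\ge\sigma_{\min}(J)\|v\|$ and $\|\dot z\|\le\sigma_{\max}(J)\|J^\top v\|$. Hence

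$$\langle v,\dot z\rangle=\|J^\top v\|^2\ge\frac{\|v\|\,\|\dot z\|}\kappa\ge\frac1\kappa\sum_i\|v_i\|\,\|\dot z_i\|.$$

By Lemma 1, moving outputs have $\|a_i\|=1$, and so for almost every $t$,

$$\langle c,\dot z\rangle-\lambda n\dot W\ge\frac1\kappa\sum_i(\lambda-\|c_i\|)_+\|\dot z_i\|.\tag{15}$$

Note that $(\lambda-\rho)/\kappa-\rho\ge\lambda/(2\kappa)$. In case (b), inequality (15) thus gives $-n\dot W\ge\sum_i\|\dot z_i\|/(2\kappa)$. Integrating proves (b).

For (a), let $D_i=(\|r_i(0)\|-\|r_i(t)\|)_+$. Then

$$\int_0^t\langle c,\dot z\rangle=\tfrac12\sum_i\big(\|r_i(0)\|^2-\|r_i(t)\|^2\big)\le\rho\sum_iD_i.$$

Output $i$ travels a distance at least $D_i$ while $\|r_i\|\le\rho$. Integrating (15) therefore gives

$$\rho\sum_iD_i+\lambda nW(0)\ge\frac{\lambda-\rho}\kappa\sum_iD_i.$$

Hence $\mathcal E(0)-\mathcal E(t)\le\frac1n\sum_iD_i\le2\kappa W(0)$. $\square$

### A.5 Proof of Corollary 2

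Almost surely, $\mathcal E(0)\to\rho\,\mathbb E\|\xi\|$, and $W(0)$ tends to the 1-Wasserstein distance between the laws of $Y+\rho\xi$ and $Y$. Let $\varphi$ be smooth and 1-Lipschitz. Since $\mathbb E\xi=0$,

$$\mathbb E[\varphi(Y+\rho\xi)-\varphi(Y)]=\int_0^\rho\mathbb E_\xi\int\langle\nabla\varphi(w),\xi\rangle\big(p(w-t\xi)-p(w)\big)\,dw\,dt\le\rho\,\omega(\rho).$$

By Kantorovich duality, that distance is at most $\rho\,\omega(\rho)$. Theorem 4(a) now gives the claim. $\square$
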